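# A direct proof of the chain rules for Fréchet ε-subdifferentials on Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the chain rules of Ngai, Luc and Théra for the Fréchet and limiting Fréchet ε-subdifferentials of $g\circ F$, under their fuzzy sum hypothesis. Here $F$ is a strictly compactly (respectively strictly) Lipschitzian mapping from an Asplund space into a Banach space with weak\* sequentially compact dual ball. The last condition is tacit in the original and cannot be dropped. The proof starts from the definition of an Asplund space and needs neither separable reduction nor smooth renorming. Their multiplier rule for approximate solutions is recovered with the same tools.

*Mathematics Subject Classification.* 49J52, 46B20, 90C30.

*Key words and phrases.* Fréchet ε-subdifferential, composite function, Asplund space, minimal convex majorant, optimality condition.

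## 1. Preliminaries

The central result of Ngai, Luc and Théra [15] is their Theorem 3.5, a pair of chain rules extending one of Mordukhovich and Shao [13]. Its proof, like the related proofs in [12] and [13], rests on Fabian's fuzzy sum rule [8], and most of the difficulty lies there. The proofs of that rule known to us have three stages. One shows that separable subspaces of an Asplund space have separable duals, hence smooth norms. One applies a smooth variational principle [1], [4] on these subspaces. One then returns to the whole space by separable reduction (see [8], [10], [12], and the simplified reduction in [3]).

Our aim is to prove the chain rules without these stages. There are two ideas. First, a minimal convex majorant, lowered slightly at a point of differentiability, becomes almost affine wherever it has changed. With Baire's theorem, this produces Fréchet subgradients directly. Second, the error made in replacing a multiplier by its weak\* limit is bounded by a seminorm, so it can be removed in the same way as the error $\epsilon\|\cdot\|$. Both chain rules then follow from one argument.

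Section 2 contains the variational principle and Section 3 the chain rules. Section 4, which is not needed for the chain rules, recovers Fabian's rule and the optimality condition [15, Theorem 4.4].

All spaces are real Banach spaces, and products carry the maximum norm. We write $B(x,r)$ for a closed ball, $B^*$ for the closed unit ball of $X^*$, $\delta_C$ for the indicator function of $C$, and $y^*F$ for $\langle y^*,F(\cdot)\rangle$. The space $X$ is *Asplund* if each continuous convex function on $X$ is Fréchet differentiable on a dense set.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$, and let $p$ be a continuous seminorm. We write $x^*\in\partial^F_pf(x)$ if
$$f(x+h)-f(x)\ge\langle x^*,h\rangle-p(h)-o(\|h\|)\qquad(h\to0).$$
For $p=\epsilon\|\cdot\|$ this is the Fréchet ε-subdifferential $\partial^F_\epsilon f(x)$. The limiting set $\hat\partial_\epsilon f(x)$ consists of the weak\* limits of sequences $x_n^*\in\partial^F_\epsilon f(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$. The index is omitted when $\epsilon=0$. Plainly
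$$\partial^Ff(x)+\epsilon B^*\subset\partial^F_\epsilon f(x).\tag{1.1}$$

Apart from basic functional analysis, the proofs in Sections 2 and 3 quote only Ekeland's principle [6]: *if $f$ is lower semicontinuous, bounded below and finite at $x_1$, and $\eta>0$, then some $x_0$ with $f(x_0)+\eta\|x_0-x_1\|\le f(x_1)$ minimizes $f+\eta\|\cdot-x_0\|$.*

## 2. A variational principle in Asplund spaces

The Asplund property enters the proof of the chain rules only through the following lemma.

**Lemma 2.1** *Let $X$ be an Asplund space, $f:X\to\mathbb R\cup\{+\infty\}$, and $\eta>0$. Let $\varphi:X\to\mathbb R$ be convex and continuous with $\inf(f+\varphi)=0$. Then there are a convex function $\theta$ with $\varphi-\eta\le\theta\le\varphi$, an open set $W$, and $b^*\in X^*$ such that*
$$\emptyset\ne\{f+\theta<0\}\subset W\quad\text{and}\quad\theta-b^*\text{ is }2\eta\text{-Lipschitzian on }W.$$

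**Proof.** Consider the convex functions $\mu$ such that
$$\varphi-\eta\le\mu\le\varphi,\qquad f+\mu\ge0.$$
They are locally bounded, hence continuous. The family contains $\varphi$ and the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal member $\mu$.

The open set $\{\mu>\varphi-\eta\}$ is nonempty, since it contains $\{f+\varphi<\eta\}$. Choose in it a point $b$ where $\mu$ has a Fréchet derivative $b^*$. For small $r>0$ and $t:=\eta r$ we have $\varphi(b)-\eta\le\mu(b)-t$ and
$$\mu(b+h)\le\mu(b)+\langle b^*,h\rangle+t\qquad(\|h\|\le r).\tag{2.1}$$

Call a convex function $\nu$ *admissible* if $\nu\le\mu$ and $\nu(b)\le\mu(b)-t$. The function $\varphi-\eta$ is admissible, and so is the supremum $\theta$ of all admissible functions. Thus $\varphi-\eta\le\theta\le\mu$ and $\theta\ne\mu$. By minimality of $\mu$, the set $\{f+\theta<0\}$ is nonempty. It lies in the open set $W:=\{\theta<\mu\}$.

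Let $x\in W$, and let $\ell=\theta(x)+\langle x^*,\cdot-x\rangle$ be a continuous affine minorant of $\theta$. Then $\ell(b)=\mu(b)-t$. Otherwise $(1-s)\ell+s\mu$ would be admissible for small $s>0$ and would exceed $\theta$ at $x$. Since $\ell\le\mu$, (2.1) gives
$$\langle x^*,h\rangle=\ell(b+h)-\ell(b)\le\langle b^*,h\rangle+2t\qquad(\|h\|\le r),$$
that is, $\|x^*-b^*\|\le2\eta$. Hence, for all $x,x'\in W$,
$$\theta(x)-\theta(x')\le\langle x^*,x-x'\rangle\le\langle b^*,x-x'\rangle+2\eta\|x-x'\|.\qquad\triangle$$

Let $\mathcal C$ be the set of convex functions $\psi:X\to\mathbb R$ for which $|\psi|/(1+\|\cdot\|)$ is bounded. These functions are continuous, and $\mathcal C$ is complete for the metric
$$\rho(\varphi,\psi):=\sup_{x\in X}\frac{|\varphi(x)-\psi(x)|}{1+\|x\|}.$$

**Theorem 2.2** *Let $X$ be an Asplund space. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, with nonempty bounded domain. Then, for all $\psi$ in a dense subset of $\mathcal C$, the function $f+\psi$ attains its minimum at a point where $\psi$ is Fréchet differentiable.*

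**Proof.** For $k\ge1$, let $O_k$ be the set of $\psi\in\mathcal C$ for which there are $x_0\in X$, $r\in(0,1/k)$ and a continuous affine function $a$ with
$$(f+\psi)(x_0)<\inf_{X\setminus B(x_0,r)}(f+\psi),\qquad\sup_{B(x_0,2r)}|\psi-a|<\frac rk.\tag{2.2}$$
This set is open, because convergence in $\mathcal C$ is uniform on bounded sets.

To see that it is dense, take $\varphi\in\mathcal C$ and $0<\eta<1/(8k)$. After adding a constant to $f$, we may assume $\inf(f+\varphi)=0$. Take $\theta,W,b^*$ from Lemma 2.1. Ekeland's principle gives a point $x_0$ with $(f+\theta)(x_0)<0$ which minimizes $f+\theta+\eta\|\cdot-x_0\|$. Choose $r\in(0,1/k)$ with $B(x_0,2r)\subset W$, and put
$$\psi:=\theta+2\eta\|\cdot-x_0\|,\qquad a:=\theta(x_0)+\langle b^*,\cdot-x_0\rangle.$$
The first inequality in (2.2) holds with a gap of at least $\eta r$, and $|\psi-a|\le8\eta r$ on $B(x_0,2r)$. So $\psi\in O_k$. Moreover $\rho(\varphi,\psi)\le\eta(3+2\|x_0\|)$, where $x_0$ lies in the bounded set $\operatorname{Dom}f$. This proves density.

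By Baire's theorem, $\bigcap_kO_k$ is dense. Let $\psi$ belong to it, with balls $B(x_k,r_k)$ as in (2.2). A minimizing sequence of $f+\psi$ eventually stays in each of these balls. It therefore converges, and its limit $z$ is a minimizer lying in all of them. By (2.2),
$$\Delta(h):=\psi(z+h)+\psi(z-h)-2\psi(z)\le4\|h\|/k$$
when $\|h\|=r_k$. Since $\Delta$ is convex and $\Delta(0)=0$, this also holds when $\|h\|\le r_k$. For a subgradient $z^*$ of $\psi$ at $z$ we obtain
$$0\le\psi(z+h)-\psi(z)-\langle z^*,h\rangle\le\Delta(h)=o(\|h\|).\qquad\triangle$$

**Corollary 2.3** *Let $X$ be an Asplund space, $f$ lower semicontinuous near $x$, $p$ a continuous seminorm, and $x^*\in\partial^F_pf(x)$. For every $\eta>0$ there are $z\in B(x,\eta)$ and $z^*\in\partial^Ff(z)$ such that $|f(z)-f(x)|\le\eta$ and*
$$|\langle z^*-x^*,h\rangle|\le p(h)+\eta\|h\|\qquad(h\in X).$$

**Proof.** Translating and subtracting an affine function, we reduce to $x=0$, $f(0)=0$, $x^*=0$. Put $q:=p+\frac\eta2\|\cdot\|$, and choose $r\in(0,1)$ such that, on $B(0,r)$, $f$ is lower semicontinuous and $f+q\ge\frac\eta4\|\cdot\|$.

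For $0<\tau<\eta/2$, Theorem 2.2 gives $\psi$ with $\rho(\psi,q)<\tau$ and a minimizer $z$ of $f+\delta_{B(0,r)}+\psi$ at which $\psi$ is Fréchet differentiable. Comparing the values at $z$ and $0$ yields
$$\tfrac\eta4\|z\|\le f(z)+q(z)\le3\tau.$$
Thus $z\to0$ and $f(z)\to0$ as $\tau\to0$. For small $\tau$, the point $z$ is interior to the ball, so $z^*:=-\psi'(z)\in\partial^Ff(z)$. By convexity,
$$-\langle z^*,h\rangle\le\lim_{s\to\infty}\frac{\psi(z+sh)-\psi(z)}s\le q(h)+\tau\|h\|.$$
Apply this to $h$ and $-h$. △

Minimal convex majorants, and their existence by Zorn's lemma, appear in Gorokhovik [11]. The slope estimate in Lemma 2.1 is the familiar argument behind Šmulyan's test, and the use of $\Delta$ is classical (see [16]). The category scheme is that of Deville, Godefroy and Zizler [4]. Principles with everywhere smooth perturbations require smoothness of the space (see [9] and [12, Section 2.3]), whereas Theorem 2.2 asks for differentiability only at the minimizer. Corollary 2.3 is not a new statement, since it also follows from [8]. What is new, to our knowledge, is the direct route to it through Lemma 2.1.

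## 3. ε-subdifferential of composite functions

For $F:X\to Y$ and $\bar x\in X$, consider sequences
$$q_n=\frac{F(x_n+t_nh_n)-F(x_n)}{t_n},\qquad x_n\to\bar x,\quad t_n\to0^+,\quad\|h_n\|=1.\tag{3.1}$$
The mapping $F$ is *strictly Lipschitzian* at $\bar x$ if it is Lipschitzian near $\bar x$ and every such sequence with $h_n$ constant has a norm convergent subsequence [13]. It is *strictly compactly Lipschitzian* at $\bar x$ if every sequence (3.1) has a norm convergent subsequence [15]. The second property implies the first, since it excludes $\|q_n\|\to\infty$.

We first show how to replace a sequence of multipliers by its limit.

**Proposition 3.1** *Let $X$ be an Asplund space, $Y$ a Banach space, and $F:X\to Y$ strictly Lipschitzian at $\bar x$. Let $u_n\to\bar x$, $y_n^*\overset{w^*}\to y^*$ and $u_n^*\in\partial^F(y_n^*F)(u_n)$. Then there are, for large $n$, points $z_n\to\bar x$ and $z_n^*\in\partial^F(y^*F)(z_n)$ with $z_n^*-u_n^*\overset{w^*}\to0$. If $F$ is strictly compactly Lipschitzian at $\bar x$, the convergence is in norm.*

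**Proof.** Let $U_n$ be the open ball with center $\bar x$ and radius $\|u_n-\bar x\|+1/n$. For large $n$, the function $\phi_n:=(y_n^*-y^*)F$ is Lipschitzian on $U_n$. Put
$$p_n(h):=\sup\Big\{\frac{|\phi_n(x+th)-\phi_n(x)|}t:\ t>0,\ x\in U_n,\ x+th\in U_n\Big\}.$$
This is a continuous seminorm. Only subadditivity needs a comment. If $x$ and $x+t(h+k)$ lie in $U_n$, join them by alternate steps $th/m$ and $tk/m$. For large $m$ the path stays in $U_n$, and adding the increments of $\phi_n$ gives the bound $tp_n(h)+tp_n(k)$.

Since $|\phi_n(u_n+h)-\phi_n(u_n)|\le p_n(h)$ for small $h$, we have $u_n^*\in\partial^F_{p_n}(y^*F)(u_n)$. Corollary 2.3 gives $z_n\in B(u_n,1/n)$ and $z_n^*\in\partial^F(y^*F)(z_n)$ with
$$|\langle z_n^*-u_n^*,h\rangle|\le p_n(h)+\|h\|/n\qquad(h\in X).$$

For any unit vectors $h_n$, the definition of $p_n$ provides a sequence (3.1) with
$$p_n(h_n)\le|\langle y_n^*-y^*,q_n\rangle|+1/n.$$
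As $y_n^*-y^*$ is bounded and weak\* null, the right side tends to $0$ whenever each subsequence of $(q_n)$ has a norm convergent subsequence. Hence $p_n\to0$ pointwise if $F$ is strictly Lipschitzian, and uniformly on the unit sphere if $F$ is strictly compactly Lipschitzian. △

Now let $g:Y\to\mathbb R\cup\{+\infty\}$ be finite at $\bar y:=F(\bar x)$. On $X\times Y$ put $f_1(u,v):=g(v)$ and $f_2:=\delta_{\operatorname{graph}F}$. Theorem 3.5 of [15] assumes that the fuzzy sum rule holds for this pair. We need only the case $\epsilon=0$ of that hypothesis, with one constant for all nearby points, as it is used there:

**(FS)** There is $a>0$ with the following property. Let $w=(x,F(x))$, with $(x,g(F(x)))$ in a fixed neighborhood of $(\bar x,g(\bar y))$. For all $w^*\in\partial^F(f_1+f_2)(w)$ and $\eta>0$ there are $w_i\in B(w,\eta)$ and $w_i^*\in\partial^Ff_i(w_i)$, $i=1,2$, with
$$|f_i(w_i)-f_i(w)|\le\eta,\qquad\|w_i^*\|\le a(1+\|w^*\|),\qquad\|w^*-w_1^*-w_2^*\|\le\eta.$$

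**Theorem 3.2** ([15, Theorem 3.5]) *Let $X$ be an Asplund space and $Y$ a Banach space whose dual ball is weak\* sequentially compact, for instance an Asplund space. Let $F:X\to Y$, let $g:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $\bar y=F(\bar x)$, and assume (FS). Let $\epsilon\ge0$.*

*(a) If $F$ is strictly Lipschitzian at $\bar x$, then*
$$\hat\partial_\epsilon(g\circ F)(\bar x)\subset\bigcup_{y^*\in\hat\partial g(\bar y)}\hat\partial_\epsilon(y^*F)(\bar x).$$

*(b) If $F$ is strictly compactly Lipschitzian at $\bar x$, then for all $\gamma,\delta>0$,*
$$\partial^F_\epsilon(g\circ F)(\bar x)\subset\bigcup_{y^*\in\hat\partial g(\bar y)}\ \bigcup_{x\in B(\bar x,\delta)}\big(\partial^F_\epsilon(y^*F)(x)+\gamma B^*\big).$$

**Proof.** Let $x^*$ belong to the left side. Take $x_n\to\bar x$ with $g(F(x_n))\to g(\bar y)$ and $x_n^*\in\partial^F_\epsilon(g\circ F)(x_n)$ with $x_n^*\overset{w^*}\to x^*$. In case (b), take constant sequences.

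Corollary 2.3 with $p=\epsilon\|\cdot\|$ gives $\xi_n\to\bar x$ with $g(F(\xi_n))\to g(\bar y)$, together with $\xi_n^*\in\partial^F(g\circ F)(\xi_n)$ and $e_n^*\in\epsilon B^*$ such that
$$\|\xi_n^*+e_n^*-x_n^*\|\to0.$$
The sequence $(\xi_n^*)$ is bounded, and $(\xi_n^*,0)\in\partial^F(f_1+f_2)(\xi_n,F(\xi_n))$. By (FS) there are $v_n\to\bar y$ with $g(v_n)\to g(\bar y)$, points $u_n\to\bar x$, and bounded sequences
$$v_n^*\in\partial^Fg(v_n),\qquad(u_n^*,-y_n^*)\in\partial^Ff_2(u_n,F(u_n)),$$
such that $\|u_n^*-\xi_n^*\|\to0$ and $\|y_n^*-v_n^*\|\to0$. As $F$ is Lipschitzian near $\bar x$, the second inclusion gives
$$\langle u_n^*,h\rangle\le\langle y_n^*,F(u_n+h)-F(u_n)\rangle+o(\|h\|),$$
that is, $u_n^*\in\partial^F(y_n^*F)(u_n)$.

Along a subsequence, $v_n^*$ and $y_n^*$ converge weak\* to some $y^*\in\hat\partial g(\bar y)$. Take $z_n,z_n^*$ from Proposition 3.1. By (1.1),
$$z_n^*+e_n^*\in\partial^F_\epsilon(y^*F)(z_n),\qquad z_n\to\bar x.$$
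These functionals converge to $x^*$, weak\* in case (a) and in norm in case (b). Both inclusions follow. △

The use of (FS) follows [15], and pairing weak\* null functionals with compact families of difference quotients goes back at least to [7] and [13]. The seminorms $p_n$ replace two steps of [15]: the sum rule for $(y_n^*-y^*)F+y^*F$, and the two dual compactness statements of its Proposition 3.4.

The statement in [15] names no condition on $Y$. However, its sum rule is formulated in Asplund spaces, and its proof extracts a weak\* convergent subsequence from a bounded sequence in $Y^*$. We have assumed only that this extraction is possible. For arbitrary $Y$ both inclusions are false.

**Example.** Take $X=\mathbb R$, $Y=\ell_\infty$, $F=0$ and $g(v)=\inf_n(v_n+1/n)$. Let $\pi_n$ be the coordinate functionals. Near the vector with $n$-th coordinate $-2/n$ and all others zero, $g=\pi_n+1/n$. So (FS) holds, by writing $(0,y^*)=(0,\pi_n)+(0,y^*-\pi_n)$ with $n$ large.

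Let $v^*\in\partial^Fg(v)$, and choose $n_k$ with $\alpha_k:=v_{n_k}+1/n_k-g(v)\to0$. Then $\langle v^*-\pi_{n_k},h\rangle\le\alpha_k+o(\|h\|)$, with a remainder independent of $k$. Hence $\pi_{n_k}\to v^*$ in norm, so $n_k$ is eventually a constant $n$. Thus $v^*=\pi_n$ and $1/n=g(v)-v_n\le2\|v\|$. No subsequence of $(\pi_n)$ converges weak\*, so $\hat\partial g(0)=\emptyset$. The right sides in Theorem 3.2 are empty, while the left sides contain $0$.

## 4. Application to optimality conditions

Here we also use two classical facts. Finite products of Asplund spaces are Asplund [14], and the dual ball of an Asplund space is weak\* sequentially compact [5, Chapter XIII]. The usual doubling of variables turns Corollary 2.3 into Fabian's rule [8].

**Lemma 4.1** *Let $X$ be an Asplund space, $f_1$ lower semicontinuous near $x$, $f_2$ Lipschitzian near $x$, and $x^*\in\partial^F_\epsilon(f_1+f_2)(x)$. For every $\eta>0$ there are $z_i\in B(x,\eta)$ and $z_i^*\in\partial^Ff_i(z_i)$, $i=1,2$, with $|f_i(z_i)-f_i(x)|\le\eta$ and $\|x^*-z_1^*-z_2^*\|\le\epsilon+\eta$.*

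**Proof.** Let $L$ be a Lipschitz constant of $f_2$. On $X\times X$ put $f(u,v):=f_1(u)+f_2(v)$ and $p(h,k):=\epsilon\|h\|+L\|h-k\|$. Then $(x^*,0)\in\partial^F_pf(x,x)$. Apply Corollary 2.3 with a sufficiently small tolerance, and evaluate its estimate at $k=h$. △

In particular, (FS) is automatic in Theorem 3.2 when $Y$ is Asplund and $g$ is Lipschitzian near $\bar y$.

Let $S\subset Y$ be a nonempty closed convex cone, with dual cone $S^*:=\{y^*:y^*\ge0\text{ on }S\}$, and consider
$$\min f(x)\quad\text{subject to}\quad F(x)\in-S.\tag{CP}$$
A feasible point $\bar x$ is a *local $\epsilon\|\cdot\|$-solution* if $f(x)\ge f(\bar x)-\epsilon\|x-\bar x\|$ for all feasible $x$ near $\bar x$.

**Theorem 4.2** (cf. [15, Theorem 4.4]) *Let $X$ and $Y$ be Asplund spaces, and let $f$ and $F$ be Lipschitzian near a local $\epsilon\|\cdot\|$-solution $\bar x$ of (CP). For any positive $\delta_n\downarrow0$ there are $(\lambda_n,y_n^*)\in[0,\infty)\times S^*$ and $x_n^1,x_n^2\to\bar x$ such that*
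$$\lambda_n+\|y_n^*\|=1,\qquad\langle y_n^*,F(\bar x)\rangle\to0,$$
$$0\in\lambda_n\partial^F_\epsilon f(x_n^1)+\partial^F(y_n^*F)(x_n^2)+\delta_nB^*.$$
*If $F$ is also strictly compactly Lipschitzian at $\bar x$, then every weak\* cluster point $(\lambda,y^*)$ of $(\lambda_n,y_n^*)$ satisfies*
$$0\in\lambda\hat\partial_\epsilon f(\bar x)+\hat\partial(y^*F)(\bar x),\qquad\langle y^*,F(\bar x)\rangle=0.$$

**Proof.** As in [15], we use Clarke's penalization [2]. Put $D:=(-\infty,0]\times(-S)$ and, for small $r>0$,
$$\Phi(x):=\big(f(x)-f(\bar x)+\epsilon\|x-\bar x\|+r^2,\ F(x)\big).$$
On a closed ball about $\bar x$, the mapping $\Phi$ is $L$-Lipschitzian and takes no value in $D$. Neither the ball nor $L$ depends on $r$. The distance function $d_D$ satisfies $d_D(\Phi(\bar x))\le r^2$. By Ekeland's principle there is $u\in B(\bar x,r)$ such that $(u,\Phi(u))$ is a local minimizer of
$$(x,w)\mapsto\delta_{\operatorname{graph}\Phi}(x,w)+\big(d_D(w)+r\|x-u\|\big).$$
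Lemma 4.1 gives $x\in B(u,r)$, $w\in B(\Phi(u),r)\setminus D$, and
$$t=(\lambda,y^*)\in\partial^Fd_D(w),\qquad(x^*,-s)\in\partial^F\delta_{\operatorname{graph}\Phi}(x,\Phi(x)),$$
with $\|x^*\|\le2r$ and $\|t-s\|\le r$.

Since $d_D$ is sublinear, $t\le d_D$ and $\langle t,w\rangle=d_D(w)>0$. Thus $t\in[0,\infty)\times S^*$ and $\|t\|\le1$. Also $d_D(w)\le\langle t,w-d\rangle$ for all $d\in D$, so $\lambda+\|y^*\|=\|t\|=1$. Furthermore,
$$0\ge\langle y^*,F(\bar x)\rangle\ge-\|w-(0,F(\bar x))\|\ge-(1+L+r)r.$$

As in Theorem 3.2, $x^*\in\partial^F(s\Phi)(x)$. Hence $0\in\partial^F_{(2+L)r}(t\Phi)(x)$, and so $0\in\partial^F_{\lambda\epsilon+(2+L)r}(\lambda f+y^*F)(x)$. Lemma 4.1 gives $x^1,x^2\in B(\bar x,3r)$ with
$$0\in\big(\partial^F(\lambda f)(x^1)+\lambda\epsilon B^*\big)+\partial^F(y^*F)(x^2)+(3+L)rB^*.$$
If $\lambda>0$, the first bracket lies in $\lambda\partial^F_\epsilon f(x^1)$ by (1.1). If $\lambda=0$, the same holds after moving $x^1$ to a point of $B(\bar x,r)$ where $\partial^Ff\ne\emptyset$. Corollary 2.3 supplies such a point, because $0\in\partial^F_\kappa f(\bar x)$ for a Lipschitz constant $\kappa$ of $f$. Taking $r=r_n$ small, with $(3+L)r_n\le\delta_n$, proves the first assertion.

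Now let $F$ be strictly compactly Lipschitzian at $\bar x$, and let $(\lambda,y^*)$ be a cluster point. Clearly $\langle y^*,F(\bar x)\rangle=0$. Let $K$ be the set of norm limits of sequences (3.1). It is compact, since any sequence in $K$ differs from a sequence (3.1) by a null sequence. Using a countable dense subset of $K$, pass to a subsequence along which $\lambda_n\to\lambda$ and $y_n^*\to y^*$ pointwise on $K$. The proof of Proposition 3.1 uses only this convergence and the boundedness of $(y_n^*)$, so its conclusion is available.

Choose $a_n^*\in\partial^F_\epsilon f(x_n^1)$ and $u_n^*\in\partial^F(y_n^*F)(x_n^2)$ with $\|\lambda_na_n^*+u_n^*\|\le\delta_n$. The sequence $(a_n^*)$ is bounded, so we may assume $a_n^*\overset{w^*}\to a^*\in\hat\partial_\epsilon f(\bar x)$. Then $u_n^*\overset{w^*}\to-\lambda a^*$, and Proposition 3.1 yields $-\lambda a^*\in\hat\partial(y^*F)(\bar x)$. △
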